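# On the maximal gain from heteroskedastic fitting in Gaussian likelihood scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting conditional variances can only raise the Gaussian likelihood score of a causal graph, and in a linear model the whole benefit goes to wrong graphs. We determine how large this benefit can be. With log-concave errors it is at most $\frac12\log 6+\gamma-1\approx0.473$ per node, where $\gamma$ is Euler's constant, whatever the coefficients and the number of regressors. Exponential errors attain the bound. The underlying result is a sharp reverse Jensen inequality for the conditional variances of any log-concave random vector.

## 1 Introduction

Let $X_1,\dots,X_p$ follow an additive noise model with directed acyclic graph (DAG) $G^0$, parent sets $\mathrm{PA}(j)$, and independent centered errors $\mathcal E_j$ with variances $\sigma_j^2$. For a candidate DAG $G$, put
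$$
(g_j^G)^2=\operatorname{Var}\big(X_j\mid X_{\mathrm{PA}^G(j)}\big),\qquad (\sigma_j^G)^2=\mathbb E\big[(g_j^G)^2\big].
$$
Suppose that conditional means are fitted nonparametrically. Up to a common constant, the population Gaussian scores with constant and with fitted variances are
$$
\mathcal L^{\rm hom}(G)=-\sum_j\log\sigma_j^G,\qquad \mathcal L^{\rm het}(G)=-\sum_j\mathbb E\log g_j^G .
$$
Hence $\mathcal L^{\rm het}(G)-\mathcal L^{\rm hom}(G)$ is a sum of terms of the form
$$
\operatorname{gain}(X\mid Y)=\tfrac12\log\mathbb E\operatorname{Var}(X\mid Y)-\tfrac12\mathbb E\log\operatorname{Var}(X\mid Y).
$$

Schultheiss and Bühlmann (2022) show that, for data from a linear model, every complete DAG does at least as well as $G^0$ under $\mathcal L^{\rm hom}$. They also observe that $\mathcal L^{\rm het}$ makes matters worse: every gain is nonnegative by Jensen's inequality, while $G^0$ gains nothing. Heteroskedastic scores and their sensitivity to the error law are studied further by Immer et al. (2022), Sun and Schulte (2023), and Klippert and Marx (2025).

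We ask how much heteroskedasticity a homoskedastic linear model can display when its variables are regressed in a wrong order. We give the exact answer for errors with log-concave densities, such as Gaussian, uniform, Laplace, logistic and exponential errors.

The closest results come from convex geometry. If $(X,Y)$ is uniform on a convex body, the conditional standard deviation is proportional to a chord length. Sharp moment comparisons then follow from Berwald (1947); see also Gardner and Zhang (1998). Alonso-Gutiérrez et al. (2020) treat log-concave densities through the overlap of a density with its translates. That route yields a dimension-free bound on the gain, which is the sharp one when all conditional laws are symmetric. For skewed conditional laws the overlap captures only part of the variance, and only half of it for an exponential law. Our main step is to construct a replacement for the overlap that gives the sharp constant for all shapes.

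Entropy offers a second route. The bound $h(\mathcal E_j)\ge1+\log\sigma_j$ of Melbourne et al. (2023), together with the chain rule, limits the total gain of a complete DAG to $\frac p2\log(2\pi/e)\approx0.419\,p$. The multivariate entropy bound in the preprint OpenAI (2026) similarly gives $0.419\,(k+1)$ for one regression on $k$ variables. Our bound for one regression is smaller for every $k\ge1$ and does not grow with $k$. For the sum over a complete DAG with $p\geq 9$, the entropy bound can be the better one.

All results concern population quantities. The proofs are in Appendix A.

## 2 Data-generating linear model with log-concave errors

Consider the model
$$
X_j\leftarrow\sum_{k\in\mathrm{PA}(j)}\beta_{jk}X_k+\mathcal E_j,\qquad\text{each }\mathcal E_j\text{ with a log-concave density}.\tag{1}
$$
Every subvector of $(X_1,\dots,X_p)$ then has a log-concave density, and this is the only property we need. Put
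$$
c_*=\tfrac12\log6+\gamma-1\approx0.473 .
$$

**Theorem 1.** Let $(X,Y)$ have a log-concave density on $\mathbb R\times\mathbb R^k$. Then $\operatorname{gain}(X\mid Y)\le c_*$. Equivalently,
$$
\exp\big(\mathbb E\log\operatorname{Var}(X\mid Y)\big)\ \ge\ \frac{e^{2-2\gamma}}6\,\mathbb E\operatorname{Var}(X\mid Y).
$$
Equality holds if and only if, given $Y$, the variable $X$ is almost surely uniform on an interval, and the length of this interval has a gamma distribution with shape parameter 2.

That is, the geometric mean of the conditional variance is at least $38.8\%$ of its arithmetic mean, in every dimension. Let $m(G)$ count the nodes whose parent set in $G$ is neither empty nor the true one.

**Corollary 1.** In model (1), every DAG $G$ satisfies
$$
0\le\mathcal L^{\rm het}(G)-\mathcal L^{\rm hom}(G)\le m(G)\,c_*.
$$
If all errors are uniform, $c_*$ can be replaced by
$$
c_p=\sum_{i=2}^p\frac1i+\frac12\log\frac6{(p+1)(p+2)} .
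$$

Neither constant can be improved. Take $X_1=\mathcal E_1$ and $X_j=X_1+\mathcal E_j$ for $j=2,\dots,p$, and regress $X_1$ on all other variables. Before centering, let $\mathcal E_1$ be exponential with rate $p-1$ and the other errors exponential with rate 1. Then $X_1$ is conditionally uniform on an interval of length $\mathcal E_1+\min_{j\ge2}\mathcal E_j$, which is gamma with shape 2. So $c_*$ is attained for every number of regressors, and disjoint copies attain $m(G)c_*$ for every value of $m(G)$. With $\mathrm{Unif}[-1,1]$ errors, the same regression attains $c_p$.

### 2.1 Illustrative examples

Let $X_2\leftarrow\beta X_1+\mathcal E_2$ with $\beta\ne0$, and let $G^\perp$ be the reversed graph. For either score, write $\Delta=\mathcal L(G^0)-\mathcal L(G^\perp)$, so that a negative gap means a wrong decision. Then
$$
\Delta^{\rm het}=\Delta^{\rm hom}-\operatorname{gain}(X_1\mid X_2).
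$$

**Proposition 1.** With log-concave errors, $\Delta^{\rm het}\ge\Delta^{\rm hom}-c_*$. Equality holds if and only if $\beta X_1$ and $\mathcal E_2$ are both distributed as $a(E-1)$, for the same $a\neq0$ and a standard exponential $E$.

If $\beta X_1$ and $\mathcal E_2$ have the same law, the homoskedastic score is tied (Schultheiss and Bühlmann, 2022). Let this law be a centered gamma law with shape $\alpha$. Before centering, the ratio $\beta X_1/X_2$ is independent of $X_2$, so the conditional variance is proportional to $X_2^2$. With $\psi$ the digamma function, this gives
$$
\exp(2\Delta^{\rm het})=\frac{e^{2\psi(2\alpha)}}{2\alpha(2\alpha+1)},
$$
which increases from 0 to 1 with $\alpha$.

In this family, the bound of Theorem 1 therefore holds exactly when $\alpha\ge1$, that is, exactly when the errors are log-concave. For $\chi_1^2$ errors the value is $0.158$, and the gain is unbounded as $\alpha\to0$. Including the Gaussian case, the values of $\exp(2\Delta^{\rm het})$ for identically distributed log-concave summands fill precisely the interval $[e^{2-2\gamma}/6,\,1]$.

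For $X_1,\mathcal E_2\sim\mathrm{Unif}[-1,1]$, put $b=\max\{|\beta|,1/|\beta|\}$. The backward conditional law is uniform. Its length, divided by the maximal length, equals 1 with probability $1-1/b$ and otherwise has density $2x$ on $(0,1)$. Hence
$$
\operatorname{gain}(X_1\mid X_2)=\frac1{2b}+\frac12\log\Big(1-\frac1{2b}\Big).
$$
The maximum is $c_2\approx0.153$, about a third of the worst case.

### 2.2 The total gap

When the two summands have different laws, the backward fit can profit from a nonlinear mean as well as a varying variance. The next result bounds both effects together.

**Theorem 2.** In the two-variable linear model with log-concave errors,
$$
\exp(2\Delta^{\rm het})\ \ge\ 0.64\,\frac{\beta^2\sigma_1^2+\sigma_2^2}{(|\beta|\sigma_1+\sigma_2)^2}\ \ge\ 0.32 .
$$

The entropy argument from the introduction gives $(e/2\pi)^2\approx0.187$ here. Unlike Theorem 1, this result does not identify the best constant. Together with Proposition 1, it places the infimum between $0.32$ and $0.389$.

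## 3 Beyond linear mechanisms

Without linearity, log-concavity of the errors no longer bounds the gain. What matters then is how much the slope of the mechanism varies.

**Proposition 2.** Let $X_2\leftarrow f(X_1)+\mathcal E_2$ with log-concave errors. Suppose that, for some $b>0$ and $K\geq 1$,
$$
b|x-x'|\le|f(x)-f(x')|\le Kb|x-x'|\qquad\text{for all }x,x'.
$$
Then $\operatorname{gain}(X_1\mid X_2)\le\log(1+K)+0.4$. The supremum of the gain over these models is $(1+o(1))\log K$ as $K\to\infty$.

Thus a strongly nonlinear monotone mechanism can give the backward graph an arbitrarily large gain, even when both errors are uniform.

## 4 Discussion

### 4.1 Consequences for applications

Theorem 1 does not use independence of the errors. It also covers linear models with log-concave errors and hidden variables, and populations selected by membership in a convex set, since both remain log-concave. A single regression with population gain above $c_*$ rules out all these models at once. On the other hand, every gain up to $c_*$ can arise from reversing one homoskedastic linear edge. A gain in that range does not by itself indicate a heteroskedastic mechanism.

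### 4.2 Conclusion

For linear models with log-concave errors, the advantage that a wrong graph draws from fitted variances has a sharp bound per node. The bound fails for general error laws and for general monotone mechanisms. The exact constant in Theorem 2 remains open. We expect it to be $e^{2-2\gamma}/6$, but have proved this only for identically distributed summands.

## A Proofs

We repeatedly use the theorem of Prékopa (1973): integrating out some arguments of a log-concave function gives a log-concave function. For a nonincreasing $A:[0,\infty)\to[0,1]$, define
$$
\phi(A)=\int_0^\infty\big(A(t)-\mathbf 1_{\{t<1\}}\big)\frac{dt}t .
$$
If $A(t)=\mathbb P(T>t)$, then $\phi(A)=\mathbb E\log T$. In particular, $\phi(e^{-t/\theta})=\log\theta-\gamma$. The functional $\phi$ is monotone. It commutes with the expectations below, by Tonelli's theorem applied separately on $(0,1)$ and $(1,\infty)$.

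### A.1 Two lemmas in one dimension

Let $M(a,b)=4ab/(a+b)$, with $M(0,0)=0$. Note that $M(a,b)\le a+b$, with equality when $a=b$. For a distribution function $F$, define
$$
A_F(t)=\sup_xM\big(F(x),\,1-F(x+t)\big),\qquad t\ge0.
$$
This is our replacement for the overlap. For continuous $F$ it is nonincreasing, starts at $A_F(0)=1$ and tends to 0. For the uniform law on an interval of length $L$, it equals $(1-t/L)_+$.

**Lemma 1.** Let $F$ have a log-concave density and variance $s^2$. Then
$$
\text{(i)}\quad\int_0^\infty tA_F(t)\,dt\ge2s^2,\qquad\qquad\text{(ii)}\quad\phi(A_F)\le\log(\sqrt{12}\,s)-1 .
$$
Uniform laws give equality in both, and no other law gives equality in (ii).

*Proof of (i).* Let $X\sim F$ have mean $\mu$. Put $\Phi_-(x)=\mathbb E(x-X)_+$ and $\Phi_+(x)=\mathbb E(X-x)_+$. These functions take a common value $h_0$ at $\mu$. For $0<h<h_0$, let $x_-(h)<\mu<x_+(h)$ solve $\Phi_\pm(x_\pm)=h$, and put $t(h)=x_+-x_-$. Then
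$$
-t'(h)=\frac1{F(x_-)}+\frac1{1-F(x_+)}\ge\frac4{A_F(t(h))}.
$$
A change of variables and the layer-cake formula give
$$
\int_0^\infty tA_F(t)\,dt\ge4\int_0^{h_0}t(h)\,dh=4\Big(\int_{-\infty}^\mu\Phi_-+\int_\mu^\infty\Phi_+\Big)=2s^2 .
$$

*Proof of (ii).* Let $u$ be the density. For $|z|<1$, put $Q(z)=F^{-1}(\frac{1+z}2)$ and $q=Q'$. The positive function $1/q=2u\circ Q$ has the nonincreasing right derivative $(\log u)'\circ Q$. So $1/q$ is concave, and $q$ is convex. Put $D(r)=\int_{-r}^rq$.

*Step 1: comparing quantile spacings.* Let $-1<z_1<z_2<1$, and define $r\in(0,1)$ by $M(\frac{1+z_1}2,\frac{1-z_2}2)=1-r^2$. We claim that
$$
\int_{z_1}^{z_2}q\le rD(r).\tag{2}
$$
The definition of $r$ reads
$$
\frac1{1+z_1}+\frac1{1-z_2}=\frac2{1-r^2}.
$$
The left side exceeds $2/(1-z_i^2)$ for $i=1,2$. Hence $|z_i|<r$, and we may write $z_i=r\tanh\theta_i$. Clearing denominators gives $(z_2-z_1)(1+r^2)=2(r^2-z_1z_2)$. This says that $\tanh(\theta_2-\theta_1)=2r/(1+r^2)$, or
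$$
\tanh\frac{\theta_2-\theta_1}2=r.\tag{3}
$$

Let $\ell$ be the affine function that agrees with $1/q$ at $z_1$ and $z_2$. By concavity, $0<\ell\le1/q$ on $[z_1,z_2]$, and $\ell\ge1/q>0$ on the rest of $[-r,r]$. Replacing $q$ by $1/\ell$ can therefore only increase the share of $\int_{-r}^rq$ carried by $[z_1,z_2]$. It suffices to prove (2) for $q=1/\ell$.

Up to a positive factor, $\ell(z)=1-(z/r)\tanh\vartheta$ for some real $\vartheta$. Under the substitution $z=r\tanh\theta$, the measure $dz/\ell(z)$ on $(-r,r)$ becomes a multiple of
$$
\frac{d\theta}{\cosh\theta\,\cosh(\theta-\vartheta)}=\frac{\vartheta}{\sinh\vartheta}\Big(\int_0^1\frac{dv}{\cosh^2(\theta-v\vartheta)}\Big)d\theta ,
$$
where the prefactor is 1 for $\vartheta=0$. After normalization, this is a mixture of translates of the density $1/(2\cosh^2\theta)$. Each translate gives $[\theta_1,\theta_2]$ mass at most $\tanh\frac{\theta_2-\theta_1}2$. By (3), this proves (2).

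*Step 2: averaging.* Let $W$ have density $2r$ on $(0,1)$. Suppose that $t>0$ and $M(F(x),1-F(x+t))=1-r^2>0$. Then $t\le rD(r)$ by (2). Since $rD(r)$ is strictly increasing,
$$
1-r^2=\mathbb P(W>r)\le\mathbb P(WD(W)>t).
$$
Thus $A_F(t)\le\mathbb P(WD(W)>t)$. As $\mathbb E\log W^2=-1$, Jensen's inequality yields
$$
\phi(A_F)\le\mathbb E\log\big(WD(W)\big)\le-1+\log\int_0^1\frac{D(r)}r\,2r\,dr .
$$
Convexity of $q$ makes $D(r)/r$ nondecreasing. So replacing the density $2r$ by $3r^2$ can only increase the last integral. With $Z\sim\mathrm{Unif}[-1,1]$, the variable $Q(Z)$ has law $F$, and
$$
3\int_0^1rD(r)\,dr=\frac32\int_{-1}^1(1-z^2)q(z)\,dz=6\operatorname{Cov}(Z,Q(Z))\le\sqrt{12}\,s .
$$
The last step is the Cauchy–Schwarz inequality, used as in Plackett (1947). It is strict unless $Q$ is affine, that is, unless $F$ is uniform. Equality for uniform laws follows from $A_F(t)=(1-t/L)_+$. ∎

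The second lemma is the standard comparison with an exponential function; see Barlow and Proschan (1965).

**Lemma 2.** Let $A$ be nonincreasing and log-concave on $[0,\infty)$, with $A(0)=1$ and $\int_0^\infty tA(t)\,dt=\theta^2\in(0,\infty)$. For every nonincreasing $w\ge0$,
$$
\int_0^\infty t\,w(t)\big(A(t)-e^{-t/\theta}\big)dt\ge0 .
$$
In particular, $\phi(A)\ge\log\theta-\gamma$, with equality only for $A(t)=e^{-t/\theta}$.

*Proof.* The function $\log A(t)+t/\theta$ is concave and vanishes at 0. Also, $\int t(A-e^{-t/\theta})\,dt=0$. Hence $A-e^{-t/\theta}$ is nonnegative before some $t_0\in(0,\infty)$ and nonpositive after it. Subtracting $w(t_0)$ from $w$ leaves the integral unchanged and makes the integrand nonnegative. For the last assertion, take the strictly decreasing weight $w(t)=t^{-2}$. ∎

### A.2 Proof of Theorem 1

Let $\pi$ be the joint density, $\pi_Y$ the density of $Y$, and $F_y$ the conditional distribution function of $X$. By Prékopa's theorem, the functions
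$$
H_-(x,y)=\int_{-\infty}^x\pi(x',y)\,dx',\qquad H_+(x,y)=\int_x^\infty\pi(x',y)\,dx'
$$
are log-concave. We have $4/M(a,b)=1/a+1/b$, and sums of log-convex functions are log-convex. Hence $M(H_-(x,y),H_+(x+t,y))$ is log-concave in $(x,y,t)$.

Maximizing over $x$ preserves log-concavity, and by homogeneity of $M$ the result is $\pi_Y(y)A_{F_y}(t)$. Integrating over $y$ shows that
$$
A(t)=\mathbb EA_{F_Y}(t)
$$
is log-concave. It decreases from 1 to 0, so $\theta^2=\int tA(t)\,dt$ is finite.

Write $g^2=\operatorname{Var}(X\mid Y)$ and $\sigma^2=\mathbb Eg^2$. Lemma 1(i) gives $\theta^2\ge2\sigma^2$. By Lemma 1(ii) and Lemma 2,
$$
\mathbb E\log(\sqrt{12}\,g)-1\ \ge\ \phi(A)\ \ge\ \log\theta-\gamma\ \ge\ \log(\sqrt2\,\sigma)-\gamma .\tag{4}
$$
This rearranges to $\log\sigma-\mathbb E\log g\le c_*$.

The first inequality in (4) is an equality exactly when $F_Y$ is almost surely uniform, say with length $L$. In that case the third is an equality too, and $A(t)=\mathbb P(LU>t)$ for an independent $U\sim\mathrm{Unif}[0,1]$. The second is then an equality exactly when $LU$ is exponential. This means $\mathbb EL^n=(n+1)!\,\theta^n$ for all $n$, and these moments characterize the gamma law with shape 2. ∎

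### A.3 Proof of Corollary 1

A node with no parents, or with its true parents, has constant conditional variance. Applying Theorem 1 to the other nodes gives the first claim.

For uniform errors, we use the dimensional form of Prékopa's theorem (Borell, 1975). Say that $H\ge0$ has order $n>0$ if $H^{1/n}$ is concave on its convex support, and order 0 if it is constant there. Integrating out $k$ variables turns order $n$ into order $n+k$.

The density of $(X_1,\dots,X_p)$ has order 0. With $k$ regressors, $H_\pm$ therefore have order $p-k$. So does $M(H_-,H_+)$, since power means with negative exponent are concave and increasing. Maximizing over $x$ and integrating over $y$ shows that $A$ has order $p$.

Choose $\theta$ such that $\int tA(t)\,dt=\theta^2/((p+1)(p+2))$. The crossing argument of Lemma 2, with $(1-t/\theta)_+^p$ in place of the exponential, gives $\phi(A)\ge\log\theta-\sum_{i=1}^p1/i$. Lemma 1 now yields the bound $c_p$, as in (4).

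In the uniform example after the corollary, the conditional laws are uniform. There, $A(t)$ is the proportion of $[-1,1]^p$ covered by its translate by $t(1,-1,\dots,-1)$. This is $(1-t/2)_+^p$, so equality holds throughout. ∎

### A.4 Proof of Proposition 1

Only the equality case needs proof. Let $u_1$ and $u_2$ be the densities of $\beta X_1$ and $\mathcal E_2$. By Theorem 1 and continuity, equality forces $u_1(x)u_2(e)$ to depend only on $x+e$ in the interior of its support. Hence $(\log u_1)'(x)=(\log u_2)'(e)$ wherever both derivatives exist, and both log-densities are affine with the same slope.

The length of the conditional support is gamma distributed, so it is unbounded. Both supports are therefore unbounded. By integrability, they are half-lines pointing in the same direction, and centering makes the two laws identical.

Conversely, for independent standard exponentials $E$ and $E'$, the law of $E$ given $E+E'$ is uniform on $[0,E+E']$, and $E+E'$ is gamma with shape 2. ∎

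### A.5 A lower bound for the backward model

For a density $u$ on $\mathbb R$, let $S_u(t)=\mathbb P(|X-X'|>t)$, where $X,X'$ are independent with density $u$. Then $\int_0^\infty tS_u(t)\,dt=\operatorname{Var}(X)$. If $u$ is log-concave, then $X-X'$ has an even log-concave density, so $S_u$ is both convex and log-concave.

**Lemma 3.** Let $X_2=f(X_1)+\mathcal E_2$ with log-concave errors, where $f$ is monotone and $B$-Lipschitz. Put $\Lambda=1/\sigma_1+B/\sigma_2$, and write $S_y$ for the function $S_u$ of the conditional density of $X_1$ given $X_2=y$. Then
$$
\mathbb E\,\phi\big(\sqrt{S_{X_2}}\big)\ge0.107-\log\Lambda .
$$

*Proof.* We bound the spread by overlaps of shifted densities, as in Ziv and Zakai (1969), but for two independent copies. We may assume that $f$ is nondecreasing. Define
$$
C_u(t)=\iint\min\{u(x+t)u(x'),\,u(x)u(x'+t)\}\,dx\,dx'.
$$
Bounding the minimum by its first argument for $x>x'$, and by its second otherwise, shows that $C_u\le S_u$. For log-concave $u$ these choices attain the minimum, so $C_u=S_u$.

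Let $\pi(x,y)=u_1(x)u_2(y-f(x))$ be the joint density, and put
$$
C(t)=\int\min\{\pi(x+t,y)\pi(x',y'),\,\pi(x,y)\pi(x'+t,y')\}\,dx\,dy\,dx'dy'.
$$

*Step 1: an upper bound on $C$.* For nonnegative numbers,
$$
\min\{ab',a'b\}=\int_0^\infty b\mathbf 1_{\{a>rb\}}\,b'\mathbf 1_{\{a'>rb'\}}\,dr.
$$
So $\sqrt{C_u(t)}$ is the $L^2(dr)$ norm of $\int u(x)\mathbf 1_{\{u(x+t)>ru(x)\}}\,dx$. Likewise, $\sqrt{C(t)}$ is the norm of the average of these functions over the conditional densities. Minkowski's inequality gives
$$
\sqrt{C(t)}\le\mathbb E\sqrt{S_{X_2}(t)}.
$$

*Step 2: a lower bound on $C$.* The function
$$
J(\delta,\delta')=\iint\min\{u_2(e-\delta)u_2(e'),\,u_2(e)u_2(e'-\delta')\}\,de\,de'
$$
is log-concave. Its minimum over $[0,Bt]^2$ is therefore attained at a corner. Marginalizing two densities can only increase their overlap, so the minimum is $J(Bt,Bt)=S_{u_2}(Bt)$.

In the definition of $C$, use $\min\{ab,cd\}\ge\min\{a,c\}\min\{b,d\}$ to separate the factors $u_1$ from the factors $u_2$. Integrating over $y,y'$ gives $J(\delta,\delta')$, where $\delta=f(x+t)-f(x)$ and $\delta'=f(x'+t)-f(x')$ lie in $[0,Bt]$. Hence
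$$
C(t)\ge P(t):=S_{u_1}(t)\,S_{u_2}(Bt).
$$
Two applications of Lemma 2 give $\int tP(t)\,dt\ge\int te^{-\Lambda t}\,dt=\Lambda^{-2}$.

*Step 3: passing to logarithms.* It remains to show that
$$
\phi(\sqrt P)\ge\tfrac12\log\int tP(t)\,dt+0.107.\tag{5}
$$
Since $\sqrt P$ is log-concave, it is the survival function of $\kappa(E)$, where $E$ is standard exponential and $\kappa$ is concave and increasing with $\kappa(0)=0$. In these terms,
$$
\phi(\sqrt P)=\mathbb E\log\kappa(E),\qquad\int tP(t)\,dt=\tfrac12\mathbb E\,\kappa(E/2)^2.
$$
Such a $\kappa$ is a positive mixture of the functions $\min\{x,c\}$ with $0<c\le\infty$. The geometric mean is superadditive and the $L^2$ norm is subadditive, so it suffices to treat these functions. For them,
$$
\mathbb E\log\kappa(E)-\tfrac12\log\big(\tfrac12\mathbb E\,\kappa(E/2)^2\big)=\log2-\gamma-\eta(c),
$$
where
$$
\eta(c)=\int_c^\infty\frac{e^{-t}}t\,dt+\frac12\log\big(1-(1+2c)e^{-2c}\big).
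$$
The derivative $\eta'(c)$ has the sign of
$$
2c^2e^c-(e^{2c}-1-2c)=\sum_{n\ge3}\big(2n(n-1)-2^n\big)\frac{c^n}{n!}.
$$
The coefficients change sign once, from positive to negative. The expression is positive at $c=2.7$ and negative at $c=2.8$, so $\eta$ is maximal between these points. Consequently,
$$
\eta\le\int_{2.7}^\infty\frac{e^{-t}}t\,dt-3.3\,e^{-5.6}<0.020-0.012=0.008.
$$
Since $\log2-\gamma>0.115$, this proves (5). ∎

### A.6 Proof of Theorem 2

We claim that every convex survival function $S$ with $S(0)=1$ and $\int tS(t)\,dt=s^2$ satisfies
$$
\phi(\sqrt S)\le\log s+0.327.\tag{6}
$$
By scaling, take $s=1$. Define
$$
S_0(t)=1-\frac{24\,t}{25\sqrt5}\quad(t\le\sqrt5),\qquad S_0(t)=t^{-4}\quad(t\ge\sqrt5).
$$
Direct integration gives
$$
\int_0^\infty tS_0\,dt=1,\qquad\int_0^{\sqrt5}\big(S_0^{-1/2}-t^2\big)dt=0,\qquad\phi(\sqrt{S_0})=\tfrac12\log5+2\log\tfrac53-\tfrac32<0.327 .
$$
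By concavity of the square root, and because $\int t(S-S_0)\,dt=0$,
$$
\phi(\sqrt S)-\phi(\sqrt{S_0})\le\int_0^\infty\frac{S-S_0}{2t\sqrt{S_0}}\,dt=\frac12\int_0^{\sqrt5}\big(S_0^{-1/2}-t^2\big)\frac{S-S_0}t\,dt .
$$
The first factor integrates to zero. It changes sign once, from positive to negative, since $t^4S_0(t)$ is unimodal on $[0,\sqrt5]$ with end values 0 and 1. The second factor is nondecreasing, since $S-S_0$ is convex on this interval and vanishes at 0. So the integral is nonpositive, which proves (6).

In the linear model the conditional densities are log-concave, so (6) applies to each $S_y$. Lemma 3 with $B=|\beta|$ gives
$$
\mathbb E\log g_1^{G^\perp}\ge-0.22-\log\Lambda\ge\log(0.8/\Lambda).
$$
The theorem follows from
$$
\exp(2\Delta^{\rm het})=\frac{\beta^2\sigma_1^2+\sigma_2^2}{\sigma_1^2\sigma_2^2}\exp\big(2\,\mathbb E\log g_1^{G^\perp}\big).\qquad∎
$$

### A.7 Proof of Proposition 2

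Let $S$ be any survival function with $\int tS(t)\,dt=1$. We have
$$
\frac{\sqrt S-1}t\le\frac{t(S-1)}2\quad(t<1),\qquad\frac{\sqrt S}t\le\frac{tS}2+\frac1{2t^3}\quad(t\ge1).
$$
Integrating gives $\phi(\sqrt S)\le\frac12$. By scaling and Lemma 3,
$$
\mathbb E\log g_1^{G^\perp}\ge-0.4-\log(1/\sigma_1+Kb/\sigma_2).
$$
Predicting $X_1$ by 0, or by $f^{-1}(X_2)$, shows that $\sigma_1^{G^\perp}\le\min\{\sigma_1,\sigma_2/b\}$. These two estimates give the upper bound.

For the lower bound, fix $0<\epsilon<1/2$ and take $X_1,\mathcal E_2\sim\mathrm{Unif}[-1,1]$. Let $f$ be continuous, with slope 1 to the left of $-1+2\epsilon$ and slope $K$ to the right. Given $X_2$, the variable $X_1$ is uniform on an interval of some length $L\le2$.

If $X_1\le-1+2\epsilon$ and $|\mathcal E_2|\le1-2\epsilon$, this interval contains $[-1,-1+2\epsilon]$. So $\mathbb EL^2$ is bounded away from zero uniformly in $K$. If $X_1>-1+2\epsilon+2/K$, then $L\le2/K$. Therefore
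$$
\operatorname{gain}(X_1\mid X_2)=\tfrac12\log\mathbb EL^2-\mathbb E\log L\ge(1-\epsilon-1/K)\log K-O_\epsilon(1).
$$
Letting $K\to\infty$ and then $\epsilon\to0$ completes the proof. ∎
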